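\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{definition}{\textbf{Definition}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\renewcommand{\IEEEQED}{\IEEEQEDopen}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Rank-Regret Minimization:\\ The Hardness of Beating Random Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank-regret minimization (RRM) asks for a few tuples of a database among which every user with a linear utility function finds one of small rank. For $n$ tuples with $d$ attributes, a random sample of $s$ tuples has rank-regret $O(d(n/s)\log n)$ on any data. Many datasets admit far better sets, and the purpose of an RRM algorithm is to find them.

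We prove that this cannot be done efficiently. Suppose that some $n^\eps$ tuples are promised to have a rank-regret bounded in terms of $d$ alone. Under the randomized Exponential Time Hypothesis, for every sufficiently large fixed $d$, finding $s$ tuples with rank-regret $n^{1-\eps}/s$ takes $n^{\Omega(\sqrt d)}$ time. So, up to a factor $n^\eps$, sampling gives the best trade-off between size and rank-regret among all algorithms with running time $f(d)n^{O(1)}$. Further, reaching a rank-regret of $n^{o(1)}$ takes $n^{\Omega(d)}$ time even with $n^{1-\eps}$ tuples, which matches the known $n^{O(d)}$ algorithms. For the restricted problem RRRM, both bounds hold when the promised set has only two tuples. The proofs use no PCP theorem.
\end{abstract}

\begin{IEEEkeywords}
Rank-regret; Top-k query; Epsilon-net; Hardness of approximation; Parameterized complexity
\end{IEEEkeywords}

\section{Introduction}
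A booking site may hold a million hotels and have room to display twenty. Its visitors weigh price, location and comfort differently, and the site does not know their weights. It would like every visitor to see a hotel near the top of his or her own ranking.

The regret minimization set (RMS) query of Nanongkai et al.~\cite{rms} measures a visitor's loss by a ratio of scores. Asudeh et al.~\cite{rrr} measured it by the rank of the best displayed tuple, the \textit{rank-regret}. Their rank-regret representative (RRR) problem asks for the smallest set that meets a given rank. Xiao and Li~\cite{rrm} studied RRM, which fixes the size $r$ and minimizes the rank. They also introduced RRRM, in which the weights are confined to a given convex space. They showed that both problems, unlike RMS, are shift invariant, and that some datasets force a rank-regret of $\Omega(n/r)$. Random sampling nearly matches this bound~\cite{hw}. However, Xiao and Li regard such datasets as unrealistic, and their experiments find much smaller rank-regrets. The question behind this line of work is therefore the following. \textit{When the data has a very good representative set, can we efficiently find one that is provably good for every user?}

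In high-dimensional (HD) space, the algorithms of \cite{rrr,rrm} each give up part of this goal. MDRRR~\cite{rrr} serves every user with a logarithmic loss in size, but it enumerates all possible top-$k$ answers, of which there can be $n^{\Theta(d)}$. Its faster relatives in \cite{rrr} do not guarantee both size and rank. HDRRM~\cite{rrm} runs in $f(d)n^{O(1)}$ time for fixed accuracy. Its rank guarantee omits a small fraction of the users, who receive only a guarantee on score. The journal version~\cite{tods} of \cite{rrr} relates the problem to $\eps$-nets and gives further algorithms that relax the size, the rank, or both.

Earlier hardness results do not explain these compromises. NP-hardness for $d\ge3$~\cite{rrr} concerns exact solutions. Giannopoulos et al.\ proved hardness with respect to the dimension for verifying an $\eps$-net~\cite{gkww} and for the maximum feasible subsystem problem~\cite{gkrw}, again for exact answers. Elbassioni, Gajjala and Ray~\cite{egr} recently excluded constant factors for hitting a given list of halfspaces in $\mathbb{R}^6$. Results of that kind cannot go beyond a logarithmic factor, which the greedy algorithm attains. To our knowledge, nothing has ruled out a near-linear algorithm, for every fixed $d$, that loses only logarithmic factors in size and rank.

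In this paper we answer the question in the negative, with an essentially tight bound. The $n/r$ barrier of Xiao and Li persists, as a computational barrier, on data that has an almost perfect representative set. We turn a $k$-SUM instance into a polyhedron with a list of supporting hyperplanes, called tests. A solution gives a point of the polyhedron on very many tests, and without a solution every point lies on very few. The tests become tuples, in one block for each candidate prefix of the solution. A representative set that beats sampling must meet the block of the correct prefix. It is too small to meet most blocks, so it tells us which prefixes to discard.

Several ingredients come from elsewhere. Counting simultaneously accepted tests is the idea behind the hardness of clique~\cite{fglss,hastad}. Our first family of tests is an integer variant of the polynomial identity check of quadratic arithmetic programs~\cite{ggpr}. Our second uses a rank gap for moment matrices, as Guruswami, Ren and Tang~\cite{grt} do over finite fields. It also uses local constraints in the style of Sherali and Adams~\cite{sa}, and random subspace-evasive sets~\cite{bk,pr}. The pruning of prefixes follows the spirit of Selman~\cite{selman}. The new steps are to obtain polynomial gaps from linear inequalities in bounded dimension, and to transfer them to the search for a representative set.

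Our contributions are as follows. The time bounds assume the randomized Exponential Time Hypothesis (ETH), and hold on data where $n^\eps$ tuples have rank-regret $d^{O(1)}$.
\begin{itemize}
\item For any budget $s\le n^{1-\eps}$, reaching rank-regret $n^{1-\eps}/s$ takes $n^{\Omega(\sqrt d)}$ time. Under randomized reductions, the task is also NP-hard, and W[1]-hard in $d$ (Theorem~\ref{t_main}).
\item Reaching rank-regret $n^{o(1)}$ takes $n^{\Omega(d)}$ time, even with $n^{1-\eps}$ tuples (Theorem~\ref{t_time}). Thus the exponent of MDRRR is optimal up to a constant factor.
\item Both bounds hold for RRRM when \textit{two} tuples suffice. With one tuple the task is easy.
\item Estimating the rank-regret of a given set within a factor $n^{1-\eps}$ is hard as well (Corollary~\ref{c_eval}).
\end{itemize}

\section{Problem Definition}
We follow the notation of \cite{rrm}. A dataset $D$ consists of $n$ distinct rational tuples in $[0,1]^d$. A utility vector $u$ in $\mathbb{L}=\mathbb{R}^d_{\ge0}$ gives a tuple $t$ the utility $w(u,t)=\sum_i u[i]t[i]$. A tuple \textit{outranks} another if its utility is strictly larger. Write $[m]=\{1,\dots,m\}$.

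\begin{definition}[Rank-Regret]
For $S\subseteq D$, let $\nabla_u(S)$ be one plus the number of tuples that outrank all of $S$ under $u$. For $\mathbb{U}\subseteq\mathbb{L}$, let $\nabla_\mathbb{U}(S)=\max_{u\in\mathbb{U}}\nabla_u(S)$.
\end{definition}

In \cite{rrm} ties are excluded. Our results remain true if the maximum is taken over tie-free vectors only.

RRM minimizes $\nabla_\mathbb{L}(S)$ subject to $|S|\le r$. RRRM does the same for $\nabla_\mathbb{U}(S)$, where a convex $\mathbb{U}$ is part of the input. RRR minimizes $|S|$ subject to a bound on $\nabla_\mathbb{L}(S)$. We consider only inputs that have a very good answer.

\begin{definition}[Compressible Input]
An RRM input is \textit{$(\eps,c)$-compressible} if it has at most $n^2$ bits, $d\le n^\eps$, and some set of at most $n^\eps$ tuples has rank-regret at most $\min\{d^c,n^\eps\}$. For RRRM we require in addition that this set has at most two tuples, and that $\mathbb{U}$ is cut out of $\mathbb{L}$ by at most $n^\eps$ given homogeneous linear inequalities.
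\end{definition}

\begin{definition}
A randomized algorithm \textit{achieves} $(s,\rho)$ on a class of inputs if, on each of them, it returns with probability at least $2/3$ a set of at most $s$ tuples with rank-regret at most $\rho$.
\end{definition}

Our reductions start from the following problem.

\begin{definition}[$k$-SUM Problem]
Given tables $a_1,\dots,a_k:[M]\to\mathbb{Z}$, find a \textit{solution}, i.e., an $x\in[M]^k$ with $\sum_i a_i(x_i)=0$. The bit length of the instance is denoted by $L$, so $L\ge kM$.
\end{definition}

A \textit{prefix} is an element of $[M]^i$ with $0\le i\le k$. It is \textit{live} if it extends to a solution, and \textit{dead} otherwise. Instances of bounded length can be solved directly, so we always assume that $L$ is sufficiently large.

\textbf{Complexity Assumptions:} Randomized ETH states that, for some $\eta>0$, 3-SAT with $q$ variables has no bounded-error algorithm with running time $O(2^{\eta q})$. We also use two weaker assumptions: $\mathrm{NP}\ne\mathrm{RP}$, and that W[1] is not contained in randomized FPT. In running times, $f$ denotes an arbitrary computable function.

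\section{Theoretical Property}
This section records the upper-bounds against which our results should be read, and the form of $k$-SUM hardness that we need. None of it is new.

\subsection{Upper-Bounds}
\label{s_upper}
The tuples that outrank a set $S$ lie in a halfspace disjoint from $S$. By the $\eps$-net theorem~\cite{hw}, a random sample $S$ of size $s$ therefore satisfies, with probability at least $2/3$,
\begin{equation}\label{e_sample}
\nabla_\mathbb{L}(S)=O\big(d\,(n/s)\log n\big).
\end{equation}

At the other extreme, there are only $n^{O(d)}$ linear rankings. If $r$ tuples have rank-regret $\kappa$, then a greedy hitting set for the top-$\kappa$ sets has size $O(dr\log n)$ and rank-regret at most $\kappa$. It is found in $n^{O(d)}$ time. This is essentially MDRRR~\cite{rrr}.

For RMS no enumeration is needed. A set has regret-ratio at most $\rho$ iff it meets every halfspace $\{t: w(u,t)\ge(1-\rho)\max_{t'\in D}w(u,t')\}$, and a missed halfspace is found by $n$ linear programs~\cite{rms}. If $r$ tuples suffice, iterative reweighting~\cite{clarkson,bg} then finds $O(dr\log(2dr))$ tuples that suffice, in time polynomial in both $n$ and $d$.

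\subsection{Unique Solutions}
A \textit{unique solver} is a randomized algorithm that obeys its time bound on every $k$-SUM instance, and finds the solution with probability at least $1/2$ whenever there is exactly one.

\begin{lemma}\label{l_unique}
\begin{itemize}
\item[(1)] No unique solver runs in $L^{O(1)}$ time, unless $\mathrm{NP}=\mathrm{RP}$.
\item[(2)] None runs in $f(k)L^{O(1)}$ time, unless W[1] is contained in randomized FPT.
\item[(3)] Under randomized ETH there is an $\alpha>0$ such that, for every sufficiently large fixed $k$, none runs in $O(L^{\alpha k})$ time.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Give each table entry an independent uniform weight in $[2kM]$. If a solution exists, then with probability at least $1/2$ the solution of minimum total weight is unique~\cite{mvv}. For each $V\in[2k^2M]$, form a new instance as follows: multiply every entry by $2k^2M+1$, add its weight, and subtract $V$ from the entries of the first table. Its solutions are the old solutions of weight $V$. Running a unique solver on all these instances and checking its answers thus solves $k$-SUM with one-sided error.

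For $M=2$ the problem contains Subset Sum, which gives (1). It is W[1]-hard in $k$~\cite{df,alw}, which gives (2).

For (3), compare \cite{pw}. By sparsification~\cite{ipz} and the textbook reduction from 3-SAT, there is an $\alpha'>0$ such that Subset Sum with $q$ numbers of $O(q)$ bits has no randomized $O(2^{\alpha'q})$ algorithm. Split the numbers into $k$ groups, tabulate the subset sums of each, and subtract the target from the first table. Here $M=2^{\lceil q/k\rceil}$. For fixed $k$ we obtain $O(M)$ instances of length $O(M^2)$. The total time would be $O(M^{1+2\alpha k})=O(2^{q/k+2\alpha q})$, which is impossible for $\alpha=\alpha'/4$ and $k\ge2/\alpha'$.
\end{IEEEproof}

\section{Reduction to RRM}
\label{s_red}
We first define the object that carries the gap. We then turn it into a dataset, and show how an RRM algorithm yields a unique solver.

\subsection{Reduction Preparation}
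\begin{definition}[Tester]
An \textit{$(N,K)$-tester} of dimension $\delta$ for a $k$-SUM instance consists of a list $H$ of \textit{constraints}, a list $G$ of \textit{tests}, and \textit{selectors} $\pi_{i,j}$ for $i\in[k]$, $j\in[M]$. All are affine functions on $\mathbb{R}^\delta$ with integer coefficients. With $P=\{y: h(y)\ge0\ \forall h\in H\}$, the following must hold.
\begin{itemize}
\item[(T1)] $H$ contains every test, every selector, and $\pi_{i,j}+\pi_{i,j'}-1$ for all $i$ and all $j\ne j'$.
\item[(T2)] For every solution $x$ there is a $y\in P$ at which at least $N$ tests vanish and $\pi_{i,j}(y)=(x_i-j)^2$ for all $i,j$.
\item[(T3)] If more than $K$ tests vanish at some $y\in P$, then there is a solution $x$ with $x_i=j$ whenever $\pi_{i,j}(y)=0$.
\end{itemize}
\end{definition}

When we list constraints, an equation or an inequality $g\ge|h|$ stands for two constraints. We also allow membership in the convex hull of a given set of integer points of constant dimension. Integer inequalities for such a hull are found in polynomial time, by computing the affine hull and enumerating the facets.

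\textbf{Parameters.} Fix $\eps\in(0,1)$. Our testers will have $|G|\ge\max\{K,L\}$, and will be written out in time at most $L^{c_0}$ for a constant $c_0\ge1$ independent of $k$. Set
$$C=\lceil10c_0/\eps\rceil,\qquad n=L^C.$$
Then $16|G|$, $|H|+2$ and $\delta+3$ are all at most $n^{\eps/2}$. Let $s,b\ge1$ be integers with
\begin{equation}\label{e_fit}
16\,s\,|G|^b\le n .
\end{equation}
In particular $b\le C$. Let $A_0$ be the largest absolute value of a coefficient in $H$, and put
\begin{gather*}
\kappa=K^b+2,\quad A=\kappa(b+k)A_0,\quad \Delta=(\delta+1)!\,A^{\delta+1},\\
\Theta=\kappa\Delta,\qquad \Lambda=2\Theta(b+k+\delta+1).
\end{gather*}

Call a sum of at most $b+k$ members of $H$ a \textit{penalty}. Penalties are non-negative on $P$.

\begin{lemma}\label{l_farkas}
If penalties $\psi_1,\dots,\psi_\kappa$ have no common zero in $P$, then there are $\lambda_h\ge0$ with $\sum_{h\in H}\lambda_h\le\Lambda/2$ and
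$$\frac1\kappa\sum_{j=1}^\kappa(1-\Theta\psi_j)=-\sum_{h\in H}\lambda_hh$$
as affine functions.
\end{lemma}
\begin{IEEEproof}
Let $\Psi=\sum_j\psi_j$. No point of $P$ has $\Psi\le0$. By Farkas' lemma, $\mu\Psi=1+\sum_h\lambda'_hh$ for some $\mu,\lambda'_h\ge0$. This is a system of $\delta+1$ linear equations in the multipliers, with integer coefficients of absolute value at most $A$. A basic solution has at most $\delta+1$ non-zero entries, each at most $\Delta$ by Cramer's rule. Add $(\Delta-\mu)\Psi$ to both sides, and expand it on the right into members of $H$. We get $\Delta\Psi=1+\sum_h\lambda_hh$ with
$$\sum_h\lambda_h\le(\delta+1)\Delta+\kappa(b+k)\Delta\le\Lambda/2.$$
The average in the statement equals $1-\Delta\Psi$.
\end{IEEEproof}

\subsection{Reduction Description}
Let $\mathcal{P}$ be a set of at most $4s$ prefixes of a common length. For a prefix $p$ write $\pi_p=\sum_i\pi_{i,p_i}$. List the following affine functions, in this order.
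\begin{enumerate}
\item \textit{Guards:} first $0$, and then $-\Lambda h$ for each $h\in H$.
\item \textit{Keys:} $2(1-\Theta\pi_p)$ for each $p\in\mathcal{P}$.
\item \textit{Probes:} $1-\Theta(\pi_p+g_1+\dots+g_b)$ for each $p\in\mathcal{P}$ and each $(g_1,\dots,g_b)\in G^b$.
\item \textit{Fillers:} copies of $0$, until the list has length $n$.
\end{enumerate}
The key and the probes of $p$ form the \textit{block} of $p$. Their penalties are $\pi_p$ and $\pi_p+g_1+\dots+g_b$, respectively. By (\ref{e_fit}) the blocks have at most $n/2$ members in total, so the list fits.

If the $j$-th function has coefficient vector $v\in\mathbb{Z}^{\delta+1}$, with the constant term first, then it becomes the tuple
$$\Big(v,\ -\sum_iv[i],\ -j\Big)\in\mathbb{Z}^d,\qquad d=\delta+3.$$
These tuples form the dataset $D(\mathcal{P})$. A common shift and a common positive scaling move them into $[0,1]^d$ without changing any ranking, so we work with the integer values. Copies of the last attribute raise $d$ to any larger fixed value. Each value has $O(L^{2c_0})$ bits. Hence $D(\mathcal{P})$ has at most $n^2$ bits and is built in $n^{O(1)}$ time.

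For $u\in\mathbb{L}$ define $z(u)\in\mathbb{R}^{\delta+1}$ by $z(u)[i]=u[i]-u[\delta+2]$. For an affine function $g$, let $g\langle z\rangle$ be the inner product of its coefficient vector with $z$. We call this its \textit{value} at $z$. The utility of the $j$-th tuple under $u$ is its value at $z(u)$ minus $j\,u[d]$. This has two consequences.
\begin{itemize}
\item[(O1)] If a tuple outranks an earlier one under $u$, then it has a strictly larger value at $z(u)$.
\item[(O2)] Every $z$ equals $z(u)$ for some $u\in\mathbb{L}$ with $u[d]=0$. For this $u$, utilities and values coincide.
\end{itemize}

\begin{theorem}\label{t_data}
The dataset $D(\mathcal{P})$ has the following properties.
\begin{itemize}
\item[(1)] The set $S^*$ that consists of the guards and the keys of the live prefixes has $\nabla_\mathbb{L}(S^*)\le\kappa$.
\item[(2)] If a set $S$ misses the block of a live prefix, then $\nabla_\mathbb{L}(S)>N^b$.
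\end{itemize}
\end{theorem}
\begin{IEEEproof}
(1) Fix $u\in\mathbb{L}$ and $z=z(u)$. Let $\omega\ge0$ be the largest value of a guard. Then
\begin{equation}\label{e_guard}
-h\langle z\rangle\le\omega/\Lambda\quad\text{for all }h\in H.
\end{equation}
By (O1), a tuple that outranks all of $S^*$ has value greater than $\omega$. So it is a key or a probe.

Suppose that a probe has value $\tau>\omega$. Tests belong to $H$, so by (\ref{e_guard}) the key of its block has value
$$2\Big(\tau+\Theta\sum_{i=1}^bg_i\langle z\rangle\Big)\ge2\tau-\frac{2\Theta b\,\omega}{\Lambda}\ge2\tau-\omega>\tau.$$
By (O1) the probe does not outrank its key. Thus only tuples of dead blocks can outrank all of $S^*$.

Assume that $\kappa$ of them do, and let $\psi_1,\dots,\psi_\kappa$ be their penalties. For keys and probes alike, $(1-\Theta\psi_j)\langle z\rangle>\omega/2$. If the penalties had no common zero in $P$, then Lemma~\ref{l_farkas} and (\ref{e_guard}) would bound the average of these numbers by $\omega/2$. So they have a common zero $y\in P$, and every selector and test that occurs in them vanishes at $y$.

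By (T1), $\pi_{i,j}$ and $\pi_{i,j'}$ cannot both vanish at $y$ when $j\ne j'$. Hence all $\kappa$ tuples lie in the block of one prefix $p$. Since $p$ is dead, (T3) shows that at most $K$ tests vanish at $y$. The block therefore has at most $K^b+1<\kappa$ tuples whose penalty vanishes at $y$, a contradiction. So $\nabla_u(S^*)\le\kappa$.

(2) Let $x$ be a solution that extends the prefix $p$ whose block is missed. Take $y$ from (T2), and use (O2) with $z=(1,y)$. Guards and fillers have utility at most $0$. For $p'\ne p$ we have $\pi_{p'}(y)\ge1$, so the block of $p'$ has negative utilities. At least $N^b$ probes of $p$ have utility $1$, and they outrank all of $S$. A tiny positive $u[d]$ preserves this and removes all ties.
\end{IEEEproof}

Algorithm~\ref{a_prune} uses Theorem~\ref{t_data} to search for a solution. A call of the RRM algorithm $\mathcal{A}$ that exceeds its time bound, or returns more than $s$ tuples, is treated as returning nothing.

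\begin{algorithm}[t]
\caption{Prune}\label{a_prune}
\KwIn{a $k$-SUM instance, a tester, $s$, $b$, an RRM algorithm $\mathcal{A}$;}
\KwOut{a solution, or failure;}
$\mathcal{Q}=\{\text{the empty prefix}\}$\;
\For{$i=1,\dots,k$}{
 Replace each prefix in $\mathcal{Q}$ by its $M$ extensions\;
 \While{$|\mathcal{Q}|>4s$}{
  Choose $\mathcal{P}\subseteq\mathcal{Q}$ with $|\mathcal{P}|=4s$\;
  Run $\mathcal{A}$ on $D(\mathcal{P})$ independently $\lceil18\ln(20kM)\rceil$ times\;
  Delete from $\mathcal{Q}$ each $p\in\mathcal{P}$ whose block is met by fewer than half of the outputs\;
 }
}
\Return a solution in $\mathcal{Q}$, if there is one\;
\end{algorithm}

\begin{theorem}\label{t_prune}
Suppose that $\kappa\le\min\{d^c,n^\eps\}$, and that $\mathcal{A}$ achieves $(s,N^b)$ in time $T$ on $(\eps,c)$-compressible inputs with $n$ tuples and $d$ attributes. Then Prune takes $L^{O(1)}(T+n^{O(1)})$ time. If the instance has exactly one solution, Prune finds it with probability at least $9/10$.
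\end{theorem}
\begin{IEEEproof}
An output meets at most $s$ blocks, so at most $2s$ prefixes of $\mathcal{P}$ survive a round of the while loop. Each round thus deletes at least $2s$ prefixes. The loop starts with at most $4sM$ prefixes, so there are at most $2kM$ rounds in total. This gives the time bound.

If the solution is unique, then $\mathcal{P}$ has at most one live prefix. By Theorem~\ref{t_data}(1), $D(\mathcal{P})$ is compressible, since $|S^*|\le|H|+2\le n^\eps$. By Theorem~\ref{t_data}(2), each call meets the live block, if there is one, with probability at least $2/3$. By Hoeffding's inequality, a round deletes the live prefix with probability at most $1/(20kM)$. A union bound finishes the proof.
\end{IEEEproof}

\subsection{Modifications for RRRM}
\label{s_rrrm}
A restricted space can do the work of the guards. Keep the dataset and let
$$\mathbb{U}=\{u\in\mathbb{L} : h\langle z(u)\rangle\ge0\ \ \forall h\in H\}.$$
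For $u\in\mathbb{U}$ we have $\omega=0$. By (O1), a tuple that outranks the first guard already has value greater than $\omega$. The proof of Theorem~\ref{t_data}(1) therefore shows that the first guard and the live keys have rank-regret at most $\kappa$ for $\mathbb{U}$. When the solution is unique, these are at most two tuples. The vector used in Theorem~\ref{t_data}(2) lies in $\mathbb{U}$, because $y\in P$. Hence Theorem~\ref{t_prune} holds for RRRM as well.

The number two cannot be lowered. If a single tuple has rank-regret $\kappa$ for $\mathbb{U}$, then it is among the top $\kappa$ tuples of any one tie-free $u\in\mathbb{U}$, and we can return all of these.

\section{Lower-Bound on Running Time}
A tight time bound needs a tester of dimension $O(k)$. We obtain one from the fact that two different polynomials of low degree agree at few points.

\subsection{Tester Description}
Fix $k\ge2$ and let $N=\lfloor L^{1/k}\rfloor$. For large $L$ we have $N\ge2k$. The coordinates of $y$ are $X_i,W_i$ for $i\in[k]$ and $Y_i$ for $i\in[2k-1]$.

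Let $X(\cdot)$ be the polynomial of degree at most $k-1$ with $X(i)=X_i$. Let $Y(\cdot)$ be the polynomial of degree at most $2k-2$ with $Y(i)=Y_i$. At an integer $\tau$, the Lagrange coefficients for consecutive integer nodes are signed products of two binomial coefficients. So $X(\tau)$ and $Y(\tau)$ are linear functions of $y$ with integer coefficients.

For $\tau\in[N]$ and each integer $\sigma$ with $|\sigma|\le L^2$ there is a test
$$g_{\tau,\sigma}=Y(\tau)-2\sigma X(\tau)+\sigma^2.$$
The selectors are $\pi_{i,j}=Y_i-2jX_i+j^2$. Besides those required by (T1), the constraints are:
\begin{itemize}
\item[(a)] $g_{\tau,\sigma}\ge|X(\tau)-\sigma|$ for every test;
\item[(b)] $(X_i,Y_i,W_i)\in\mathrm{conv}\{(j,j^2,a_i(j)) : j\in[M]\}$ for $i\in[k]$;
\item[(c)] $\sum_iW_i=0$.
\end{itemize}
The construction takes $L^{c_0}$ time for an absolute constant $c_0$.

\subsection{Theoretical Results}
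\begin{lemma}\label{l_line}
This is an $(N,2k-2)$-tester of dimension $4k-1$.
\end{lemma}
\begin{IEEEproof}
For a solution $x$, put $X_i=x_i$, $W_i=a_i(x_i)$ and $Y(\cdot)=X(\cdot)^2$. Then $g_{\tau,\sigma}=(X(\tau)-\sigma)^2$ and $\pi_{i,j}=(x_i-j)^2$. All constraints hold, since $X(\tau)$ is an integer. For $\tau\in[N]$ we have $|X(\tau)|\le kMN^{k-1}\le L^2$, so one test vanishes for each $\tau$. This proves (T2).

If $g_{\tau,\sigma}$ vanishes at $y\in P$, then (a) gives $X(\tau)=\sigma$, and hence $Y(\tau)=X(\tau)^2$. In particular, different vanishing tests have different $\tau$. If there are more than $2k-2$ of them, then $Y(\cdot)=X(\cdot)^2$, so $Y_i=X_i^2$ for $i\in[k]$. A convex combination as in (b) is then a distribution on $[M]$ with variance zero. Thus $X_i=x_i$ and $W_i=a_i(x_i)$ for some $x_i\in[M]$. By (c), $x$ is a solution, and $\pi_{i,j}(y)=(x_i-j)^2$. This proves (T3).
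\end{IEEEproof}

\begin{theorem}\label{t_time}
Assume randomized ETH. For every $\eps\in(0,1)$ there is a $\gamma>0$ such that, for every sufficiently large fixed $d$, no $O(n^{\gamma d})$ time algorithm achieves $(n^{1-\eps},n^{\gamma/d})$ on $(\eps,1)$-compressible inputs with $d$ attributes. This holds for both RRM and RRRM.
\end{theorem}
\begin{IEEEproof}
Let $k=\lfloor(d-2)/4\rfloor$, so that $4k+2\le d\le5k$ for large $d$. Use Lemma~\ref{l_line} with $b=1$ and $s=\lfloor n^{1-\eps}\rfloor$. Then (\ref{e_fit}) holds and $\kappa=2k\le d$.

Put $\gamma=\min\{1,\alpha/10\}/C$, with $\alpha$ from Lemma~\ref{l_unique}. Then $n^{\gamma/d}\le L^{1/d}\le N$, so Theorem~\ref{t_prune} applies to such an algorithm. It gives a unique solver with running time $O(L^{O(C)+C\gamma d})$. Since $C\gamma d\le\alpha k/2$ and $C$ does not depend on $k$, this contradicts Lemma~\ref{l_unique}(3) for large $d$.
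\end{IEEEproof}

\section{Lower-Bound on Rank-Regret}
The gap in Theorem~\ref{t_time} is only $n^{\gamma/d}$. To match (\ref{e_sample}), a solution must make $|G|^{1-\eps}$ tests vanish. We achieve this in dimension $O(k^2)$. A solution is encoded by a matrix of rank one, and a test asks whether a given integer vector lies in the kernel. Without a solution the rank is large, and the kernel contains very few of the test vectors.

\subsection{Tester Preparation}
Fix a multiple $\ell\ge12$ of $3$, and put
$$m=k\ell,\qquad B=L^{2\ell},\qquad N=B^{\ell/3}.$$
Note that $2mM^\ell\le2\ell L^\ell\le B$. Draw $v_1,\dots,v_N$ independently and uniformly from $[B]^m$.

\begin{lemma}\label{l_evasive}
With probability at least $9/10$, no linear subspace of dimension at most $m-\ell$ contains $v_\nu$ for $2m$ different indices $\nu$.
\end{lemma}
\begin{IEEEproof}
Such a subspace contains at most $B^{m-\ell}$ points of $[B]^m$, because its projection to some $m-\ell$ coordinates is injective. If it contains $2m$ of the vectors, order them so that the first $m$ span the others. For a fixed sequence of $2m$ distinct indices, condition on the first $m$ vectors. If their span has dimension at most $m-\ell$, then the last $m$ fall into it with probability at most $B^{-\ell m}$. The total probability is at most $N^{2m}B^{-\ell m}=B^{-\ell m/3}<1/10$.
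\end{IEEEproof}

Let $F$ consist of the formal monomials $1$ and $\xi_i^e$ for $i\in[k]$, $e\in[\ell]$, so that $|F|=m+1$. We identify a linear combination of these monomials with its coefficient vector in $\mathbb{R}^F$.

\subsection{Tester Description}
The coordinates of $y$ are the entries of a symmetric $F\times F$ matrix $Z$ and of a $[k]\times F$ matrix $W$. The \textit{intended values} for $x\in[M]^k$ are
$$Z[\phi,\phi']=\phi(x)\phi'(x),\qquad W[i,\phi]=a_i(x_i)\phi(x).$$
The dimension is $\delta=\binom{m+2}{2}+k(m+1)$, and $2m+2\le\delta+3\le m^2$.

Index the entries of $v_\nu$ by $F\setminus\{1\}$. For $\nu\in[N]$ and $\sigma\in[B^2]$, let
$$q_{\nu,\sigma}=\sum_{\phi\ne1}v_\nu[\phi]\,\phi-\sigma,\qquad g_{\nu,\sigma}=q_{\nu,\sigma}^{\top}Z\,q_{\nu,\sigma}.$$
The $g_{\nu,\sigma}$ are the tests, so $|G|=NB^2$. The selectors are $\pi_{i,j}=(\xi_i-j)^\top Z(\xi_i-j)$. Besides those required by (T1), the constraints are:
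\begin{itemize}
\item[(a)] $M^\ell g_{\nu,\sigma}\ge|(Zq_{\nu,\sigma})[\phi]|$ for every test and every $\phi\in F$;
\item[(b)] for each $I\subseteq[k]$ with $|I|\le\ell+\ell^\ell$, the vector of all coordinates that involve only indices in $I$ lies in the convex hull of its intended values over $[M]^I$;
\item[(c)] $\sum_iW[i,\phi]=0$ for every $\phi\in F$.
\end{itemize}
There are polynomially many hulls in (b), each of constant dimension. So the construction takes $L^{c_0}$ time, where $c_0$ depends only on $\ell$.

\begin{lemma}\label{l_rank}
If $y=(Z,W)\in P$ and $Z$ has rank at most $\ell$, then there is a solution $x$ with $x_i=j$ whenever $\pi_{i,j}(y)=0$.
\end{lemma}
\begin{IEEEproof}
View $\mathcal{N}=\ker Z$ as a space of polynomials. For each $I$ in (b), fix a distribution $\mu_I$ on $[M]^I$ whose expected intended values are the corresponding coordinates of $y$. If $q\in\mathcal{N}$ involves only variables in $I$, then $\mathbb{E}_{\mu_I}[q^2]=q^\top Zq=0$. Thus
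\begin{equation}\label{e_support}
q\text{ vanishes on the support of }\mu_I.
\end{equation}

\textit{Step 1: structure of the kernel.} For each $i$, the $\ell+1$ columns $1,\xi_i,\dots,\xi_i^\ell$ of $Z$ are dependent. So $\mathcal{N}$ contains a non-zero polynomial in $\xi_i$ alone, of degree at most $\ell$. Let $R_i$ be its set of roots in $[M]$. Then $|R_i|\le\ell$. By (\ref{e_support}), $\xi_i\in R_i$ on the support of every $\mu_I$ with $i\in I$.

Choose columns of $Z$ that form a basis of its column space. Let $J$ be the set of variable indices that occur in their monomials, so $|J|\le\ell$. Expressing each other column in this basis gives a basis of $\mathcal{N}$, and each of its members involves at most one variable outside $J$. Hence $\mathcal{N}=\sum_{i\in[k]}\mathcal{N}_i$, where $\mathcal{N}_i$ consists of the members of $\mathcal{N}$ that involve only variables in $J\cup\{i\}$.

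\textit{Step 2: the kernel has a common zero in $[M]^k$.} Call $\beta\in\prod_{j\in J}R_j$ \textit{good for $i$} if it extends to a point of $[M]^{J\cup\{i\}}$ at which all of $\mathcal{N}_i$ vanishes. Suppose that every $\beta$ fails to be good for some index $i_\beta$. Let $I$ consist of $J$ and all the $i_\beta$. There are at most $\ell^\ell$ points $\beta$, so $\mu_I$ is defined. Take a point in its support, and let $\beta$ be its restriction to $J$. Then $\beta\in\prod_{j\in J}R_j$, and by (\ref{e_support}) $\beta$ is good for $i_\beta$. This is a contradiction.

So some $\beta$ is good for every $i$. Its extensions for different $i\notin J$ assign different variables, and they combine into one $x\in[M]^k$. All of $\mathcal{N}$ vanishes at $x$. In particular, $x_i\in R_i$ for all $i$.

\textit{Step 3: the common zero is a solution.} Let $\hat a_i$ be a polynomial in $\xi_i$ of degree less than $\ell$ that agrees with $a_i$ on $R_i$. Given $\phi\in F$, let $I$ consist of $i$ and the variable index of $\phi$, if it has one. Then
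$$W[i,\phi]=\mathbb{E}_{\mu_I}[a_i(\xi_i)\phi]=\mathbb{E}_{\mu_I}[\hat a_i\phi]=(Z\hat a_i)[\phi].$$
By (c), $\sum_i\hat a_i\in\mathcal{N}$. Therefore $\sum_ia_i(x_i)=\sum_i\hat a_i(x_i)=0$.

Finally, suppose that $\pi_{i,j}(y)=0$. Then $\xi_i=j$ on the support of every $\mu_I$ with $i\in I$. With $I$ as above, $(Z(\xi_i-j))[\phi]=\mathbb{E}_{\mu_I}[(\xi_i-j)\phi]=0$ for every $\phi$. So $\xi_i-j\in\mathcal{N}$, and $x_i=j$.
\end{IEEEproof}

\begin{lemma}\label{l_matrix}
If the event of Lemma~\ref{l_evasive} holds, then the construction is an $(N,2m)$-tester.
\end{lemma}
\begin{IEEEproof}
For a solution $x$, take the intended values. For an integer polynomial $q$ we have $q^\top Zq=q(x)^2$ and $|(Zq)[\phi]|=\phi(x)|q(x)|\le M^\ell q(x)^2$. So all constraints hold, and the selectors have the required values. For each $\nu$, the number $\sum_{\phi\ne1}v_\nu[\phi]\phi(x)$ is a positive integer that is at most $mBM^\ell\le B^2$. One test therefore vanishes for each $\nu$. This proves (T2).

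Now let $y\in P$. If $Z$ has rank at most $\ell$, then Lemma~\ref{l_rank} gives the conclusion of (T3). Otherwise $\dim\ker Z\le m-\ell$. By (a), a vanishing test has $q_{\nu,\sigma}\in\ker Z$. By (b), $Z[1,1]=1$, so the constant polynomial $1$ is not in the kernel. Thus at most one test vanishes for each $\nu$. If one does, then $v_\nu$ lies in the projection of $\ker Z$ that drops the constant term. This subspace has dimension at most $m-\ell$, so fewer than $2m$ tests vanish. This proves (T3).
\end{IEEEproof}

\subsection{Theoretical Results}
\begin{theorem}\label{t_main}
For every $\eps\in(0,1)$ there is a constant $c$ with the following property. Let $s=s(n)$ be an integer budget with $1\le s\le n^{1-\eps}$, computable in $n^{O(1)}$ time. Consider algorithms for RRM, or for RRRM, that achieve
$$\big(s,\ n^{1-\eps}/s\big)$$
on $(\eps,c)$-compressible inputs.
\begin{itemize}
\item[(1)] None runs in polynomial time, unless $\mathrm{NP}=\mathrm{RP}$.
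\item[(2)] None runs in $f(d)n^{O(1)}$ time, unless W[1] is contained in randomized FPT.
\item[(3)] Under randomized ETH there is a $\gamma=\gamma(\eps)>0$ such that, for every sufficiently large fixed $d$, none runs in $O(n^{\gamma\sqrt d})$ time, even if it only has to handle that $d$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Use Lemma~\ref{l_matrix} with $\ell=3\lceil4/\eps\rceil$, and put $c=C$. Then
$$B^2=N^{6/\ell}\le N^{\eps/2},\qquad K=2m\le B\le N^{\eps/4}.$$
Let $b$ be the largest integer that satisfies (\ref{e_fit}). Since $16|G|\le n^{\eps/2}$, we have $b\ge1$ and
$$|G|^b>\frac{n}{16s|G|}\ge\frac{n^{1-\eps/2}}{s}.$$
Also $B^{2b}\le(N^b)^{\eps/2}\le n^{\eps/2}$. Therefore
$$N^b=|G|^b/B^{2b}>n^{1-\eps}/s.$$
Further, $\kappa=K^b+2\le n^{\eps/4}+2\le n^\eps$, and $\kappa\le(K+2)^b\le d^c$. So Theorem~\ref{t_prune} applies. The tester is valid with probability at least $9/10$, and we obtain a unique solver with running time $L^{O(1)}(T+n^{O(1)})$.

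Since $n=L^C$ and $d\le(k\ell)^2$, parts (1) and (2) follow from Lemma~\ref{l_unique}. For (3), take $k=\lfloor\sqrt d/\ell\rfloor$ and pad the dataset to $d$ attributes. Then $\sqrt d\le2k\ell$. With $\gamma=\alpha/(4C\ell)$, the solver takes $O(L^{O(C)+\alpha k/2})$ time, which contradicts Lemma~\ref{l_unique}(3) for large $d$.
\end{IEEEproof}

Theorem~\ref{t_main} locates the threshold for approximation in both criteria. For constants $\theta,\theta'\ge0$, an \textit{$(n^\theta,n^{\theta'})$-approximation} for RRM returns at most $n^\theta r$ tuples whose rank-regret is at most $n^{\theta'}$ times the optimum for size $r$. For RRR, it exceeds the optimal size and the given rank by at most these factors.

\begin{corollary}\label{c_threshold}
If $\theta+\theta'>1$, then RRM, RRRM and RRR have randomized $(n^\theta,n^{\theta'})$-approximations with running time $f(d)n^{O(1)}$. If $\theta+\theta'<1$, they have none, unless W[1] is contained in randomized FPT.
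\end{corollary}
\begin{IEEEproof}
In the first case, sample $\min\{n,\lfloor n^\theta\rfloor\}$ distinct tuples. By (\ref{e_sample}) this suffices once $n$ exceeds a function of $d$. Smaller inputs are solved exhaustively.

In the second case, let $\eps=(1-\theta-\theta')/3$. Run the approximation on a compressible input with size bound, or rank bound, $\lfloor n^\eps\rfloor$. It returns at most $s=\lfloor n^{\theta+\eps}\rfloor\le n^{1-\eps}$ tuples with rank-regret at most $n^{\theta'+\eps}\le n^{1-\eps}/s$. Now apply Theorem~\ref{t_main}(2).
\end{IEEEproof}

\begin{corollary}\label{c_eval}
Let $0<\eps<1/2$. The three time bounds of Theorem~\ref{t_main} also hold for distinguishing, given $D$ and $S$, between $\nabla_\mathbb{L}(S)\le\min\{d^c,n^\eps\}$ and $\nabla_\mathbb{L}(S)>n^{1-\eps}$.
\end{corollary}
\begin{IEEEproof}
Use the parameters of Theorem~\ref{t_main} with $s=1$. Let $\mathcal{P}$ contain only the empty prefix, and let $S$ be the set of guards. By Theorem~\ref{t_data}, the first case holds if the $k$-SUM instance has no solution, and the second holds otherwise. A distinguisher thus decides $k$-SUM with bounded error, and the hardness facts in the proof of Lemma~\ref{l_unique} apply. For (1), recall that $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{NP}=\mathrm{RP}$.
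\end{IEEEproof}

\subsection{Comparison}
Table~\ref{tab} places the two lower-bounds between the algorithms of Section~\ref{s_upper}. Theorem~\ref{t_main} matches the rank-regret of sampling, and Theorem~\ref{t_time} matches the running time of the hitting set algorithm.

\begin{table}[t]
\caption{Compressible inputs with large fixed $d$}
\label{tab}
\centering\footnotesize
\begin{tabular}{c|c|c|c}\hline
 & Time & Size & Rank-regret\\ \hline
Sampling & $O(n)$ & $s$ & $O(d\frac ns\log n)$\\
Theorem~\ref{t_main} & $n^{\gamma\sqrt d}$ & $s$ & $>n^{1-\eps}/s$\\
Theorem~\ref{t_time} & $n^{\gamma d}$ & $n^{1-\eps}$ & $>n^{\gamma/d}$\\
Hitting set & $n^{O(d)}$ & $O(dn^\eps\log n)$ & $\le d^c$\\ \hline
\end{tabular}
\end{table}

The bounds are consistent with HDRRM, whose rank guarantee does not cover every user. They show that an algorithm with its running time needs some such relaxation. Corollary~\ref{c_eval} turns the exact hardness of net verification~\cite{gkww} into a nearly maximal gap. It applies in particular to estimates from random utility vectors, which are used in the experiments of \cite{rrr,rrm}. Finally, the bounds separate the two notions of regret. In polynomial time, a factor $O(d\log(2dr))$ in size is enough to match any regret-ratio that $r$ tuples attain. For rank-regret, the losses in size and rank must multiply to $n^{1-\eps}$.

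\section{Conclusion}
We have shown that, under standard assumptions, no algorithm with running time $f(d)n^{O(1)}$ improves on random sampling for rank-regret by a polynomial factor, even on data with an almost perfect representative set. Coming within subpolynomial factors of the optimum takes $n^{\Theta(d)}$ time. Both statements hold for RRRM with an optimal set of two tuples.

The results have three limits. They concern large constant dimensions, and say nothing about a particular small $d$ such as $4$. For unrestricted RRM the promised set has up to $n^\eps$ tuples, so fast algorithms for constant $r$ are not excluded. Lastly, we do not know whether beating sampling by a factor $n^\eps$ needs $n^{\Omega(d)}$ time, or whether the exponent $\sqrt d$ in Theorem~\ref{t_main} is the truth.

\end{document}
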